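# A SHORT PROOF OF THE LOWER BOUND FOR DISTRIBUTION SUPPORT SIZE AND THE DISTINCT ELEMENTS PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raskhodnikova, Ron, Shpilka, and Smith [*SIAM J. Comput.*, 39 (2009), pp. 813–842] proved that approximating the number of distinct elements in a sequence, or the support size of a distribution, takes a nearly linear number of queries even when a large additive error is allowed. We give a short, self-contained proof of their main theorem for its whole range of parameters. The input is divided at random into groups, and each group is colored at random from its own palette. One application of Lagrange's interpolation formula gives two ways of choosing the palette size that look exactly alike on any $k$ elements of a group. A union bound shows that an algorithm is unlikely to see more than $k$ elements of any group. The proof uses no Poisson variables and no approximation theory. It applies directly to adaptive algorithms and yields a stronger bound than the original.

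**Key words.** distinct elements problem, distribution support size, lower bounds, Lagrange interpolation

**AMS subject classifications.** 68Q17, 68Q25

## 1. Introduction

This paper concerns two estimation problems. The first is DISTINCT-ELEMENTS:

> *There are $n$ colored balls in a row. By querying the colors of a few of them, estimate how many different colors occur.*

The second is DISTRIBUTION-SUPPORT-SIZE:

> *An unknown distribution has no nonzero probability below $\frac1n$. From independent samples, estimate the size of its support.*

A uniformly random ball is a sample from a distribution whose probabilities are multiples of $\frac1n$. Hence a lower bound for the first problem is also one for the second.

Charikar et al. [CCMN00] and Bar-Yossef, Kumar, and Sivakumar [BKS01] determined the complexity of multiplicative approximation. For additive approximation, Raskhodnikova, Ron, Shpilka, and Smith [RRSS09] showed that $n^{1-o(1)}$ samples are needed to tell at least $n-T$ colors from at most $T$ colors, whenever $T=n^{1-o(1)}$. Their proof reduces general algorithms to sampling algorithms, and these to algorithms that see the histogram of a sample of Poisson size. It constructs two integer random variables with proportional moments and rounds them into inputs. It then shows that the entries of the histogram are nearly independent, nearly Poisson, and nearly equal in expectation on the two inputs.

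### 1.1. A direct proof of the almost linear lower bound

We prove the main theorem of [RRSS09] from two short lemmas. Besides elementary counting, the tools are Lagrange's formula, Markov's inequality, and a union bound.

The conclusion is stronger in two ways. First, the gap of $n-T$ versus $T$ holds for all algorithms, whereas for general algorithms [RRSS09] obtains $\frac n{11}$ versus $T$. Second, for $T=n^{1-\epsilon}$ with a small constant $\epsilon$, the bound improves from $n^{1-O(\sqrt\epsilon)}$ to $n^{1-2\epsilon-o(1)}$.

### 1.2. Techniques

**Groups that look alike on $k$ balls.** Consider two ways to paint a large group of balls. In the first, all balls get different colors, except that with probability $1/M$ they all get the same color. In the second, each ball gets a random color from a palette of size $M$. The numbers of colors are usually very different. Yet any two balls match with probability exactly $1/M$ in both cases.

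To pass from two balls to $k$, note that with a palette of size $N$, the probability of any pattern of matches among $k$ balls is a polynomial in $1/N$ of degree less than $k$. Giving all balls different colors corresponds to $N=\infty$. Interpolation expresses this case as a linear combination of the cases $N=1,\dots,k-1,M$. When $M$ is large, the first $k-1$ coefficients are small. Moving the negative terms to the other side of the identity gives the two ways of painting.

**Many independent groups.** We scatter the balls among $m$ groups and paint the groups independently. Unless some group receives $k+1$ queries, the answers have *identical* distributions in the two cases. Hitting a group $k+1$ times takes about $m^{k/(k+1)}$ queries. Because we paint the balls one by one, instead of prescribing how often each color occurs, the multiplicities are automatically integers that sum to $n$.

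**Sources of the ideas.** Splitting a linear relation among moments by sign, and using the rarity of many-way collisions, are both ideas of [RRSS09]. Writing such relations with Lagrange weights is standard; see, e.g., [Wan26]. The polynomial dependence on $1/N$, including the case $N=\infty$, comes from Zhandry's work on quantum queries to random functions of small range [Zha12, Zha15], which has a precursor in [AS04]. Distributions that agree on every $k$ coordinates are studied in [BIVW16], and hiding many independent gadgets in an input is a routine device in property testing. Symmetry is used to remove adaptivity in [BKS01]. Our contribution is to combine these ideas so that moments are matched for the reciprocal palette size of a *group*, rather than for the multiplicity of a *color*. This removes the need to analyze histograms.

### 1.3. Other proofs and related research

Valiant [Val08] extended the method of [RRSS09] to general symmetric properties. Valiant and Valiant [VV11] showed that DISTRIBUTION-SUPPORT-SIZE with error a small constant times $n$ has complexity $\Theta(n/\log n)$.

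The simplest earlier argument that we know for a nearly maximal gap is that of Wu and Yang [WY19]; Canonne [Can26] gives an introduction to the method. Its decision version, written out in [BFH21], gives $\Omega(T^2/(n\log n))$ samples for $T\ge Cn^{3/4}\sqrt{\log n}$, where $C$ is a constant. It uses the best polynomial approximation of $1/x$, duality, Poissonization, approximately normalized distributions, and a bound on the distance between Poisson mixtures. That bound is larger than ours. However, its probabilities need not be multiples of $\frac1n$, so it does not directly give the theorem of [RRSS09].

For DISTINCT-ELEMENTS itself, Wu and Yang [WY18] obtain $\Theta(n/\log n)$ when the error is a small constant times $n$, and rely on [RRSS09] for errors near $n/2$. Recently, Kayal et al. [KMSS26] observed that substituting a better pair of random variables into the argument of [RRSS09] gives $\Omega(n(\log\log n/\log n)^4)$.

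## 2. Main results

An input is a string in $[n]^n$, whose positions are *balls* and whose symbols are *colors*. Algorithms may be randomized and adaptive. An algorithm *distinguishes* two classes of inputs if it accepts each input of the first, and rejects each input of the second, with probability at least $2/3$. Logarithms are to base 2.

**THEOREM 2.1.** *Let $k\ge2$ be an integer, let $0<T\le n$, and suppose that*
$$m=\left\lfloor \frac{T^2}{6k^k\,n}\right\rfloor\ge1 .$$
*Any algorithm that distinguishes inputs with at least $n-T$ colors from inputs with at most $T$ colors makes more than $m^{k/(k+1)}$ queries.*

A particular choice of $k$ gives both parts of [RRSS09, Theorem 2.1].

**COROLLARY 2.2.** *Let $n\ge2$ and $2n^{3/4}\sqrt{\log n}\le T\le n$, and put*
$$k=\left\lfloor\sqrt{\frac{\log n}{\log n-\log T+\frac12\log\log n+1}}\right\rfloor .$$
*Each of the following tasks takes more than $\frac13n^{1-2/(k+1)}$, and hence $\Omega(n^{1-2/k})$, queries or samples.*

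1. *Distinguishing at least $n-T$ colors from at most $T$ colors. This holds for arbitrary queries, for uniform samples with or without replacement, and for* DISTRIBUTION-SUPPORT-SIZE *with all probabilities promised to be multiples of $\frac1n$.*
2. *Distinguishing at least $\frac n{11}$ colors from at most $T$ colors, with arbitrary queries.*

Section 3 constructs the two ways of painting a group. Section 4 assembles groups into inputs and shows that these are hard to tell apart. Section 5 sets the parameters and completes both proofs. Section 6, which is not needed for the results above, obtains a sharper bound by changing the palette sizes. As in [RRSS09], a hat marks the case of many colors and a tilde the case of few.

## 3. Palette variables and interpolation

**DEFINITION 3.1** (palette variables and patterns). *A* palette variable *$\mathsf N$ is a random variable with values in $\{1,2,\dots\}\cup\{\infty\}$. To* paint *a set of balls using $\mathsf N$, draw a single value $N$ of $\mathsf N$. If $N$ is finite, give each ball an independent uniform color from a palette of $N$ colors. If $N=\infty$, give all balls different colors. The* pattern *of a set of balls is its partition into color classes.*

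Fix a partition $\pi$ of $t\ge1$ balls into $r$ classes. With a palette of finite size $N$, the pattern is $\pi$ with probability $N(N-1)\cdots(N-r+1)/N^t$. This equals $f_\pi(1/N)$, where
$$f_\pi(x)=x^{t-r}\prod_{i=1}^{r-1}(1-ix)$$
is a polynomial of degree $t-1$. With the convention $1/\infty=0$, the formula also holds for $N=\infty$, since $f_\pi(0)$ is 1 if $r=t$ and 0 otherwise. Thus, when the balls are painted using $\mathsf N$,
$$\Pr[\text{the pattern is }\pi]=\mathsf E[f_\pi(1/\mathsf N)].\tag{1}$$

**LEMMA 3.2** (matching palette variables). *Let $S$ be a set of $k\ge2$ positive integers with maximum $M$, and for $j\in S$ let*
$$w_j=\prod_{i\in S\setminus\{j\}}\frac{j}{j-i}.$$
*There are palette variables $\hat{\mathsf N}$ and $\widetilde{\mathsf N}$ that give the same distribution of patterns on any set of at most $k$ balls, such that $\widetilde{\mathsf N}\le M$ always and*
$$\Pr[\hat{\mathsf N}<\infty]\le\sum_{j\in S\setminus\{M\}}|w_j| .$$
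*For $S=\{1,\dots,k-1,M\}$ with $M>k$, this sum is at most $k^k/(M-k)$.*

*Proof.* Lagrange's formula with nodes $1/j$, for $j\in S$, states that $f(0)=\sum_{j\in S}w_jf(1/j)$ for every polynomial $f$ of degree less than $k$. Move the negative terms to the left:
$$f(0)+\sum_{j:\,w_j<0}|w_j|\,f(1/j)=\sum_{j:\,w_j>0}w_j\,f(1/j).\tag{2}$$
Taking $f=1$ shows that the coefficients on the two sides have the same sum $W\ge1$.

Let $\hat{\mathsf N}$ equal $\infty$ with probability $1/W$, and equal $j$ with probability $|w_j|/W$ for each $j$ with $w_j<0$. Let $\widetilde{\mathsf N}$ equal $j$ with probability $w_j/W$ for each $j$ with $w_j>0$. Then (2) says that $\mathsf E[f(1/\hat{\mathsf N})]=\mathsf E[f(1/\widetilde{\mathsf N})]$. By (1), the patterns on at most $k$ balls have the same distribution. The bound on $\Pr[\hat{\mathsf N}<\infty]$ holds because $W\ge1$ and $w_M>0$.

Finally, let $S=\{1,\dots,k-1,M\}$ and $j<k$. The numerator of $w_j$ is $j^{k-1}$. Its denominator is a product of nonzero integers, one of which is $j-M$. Hence $|w_j|\le k^{k-1}/(M-k)$, and summing over $j<k$ gives the last assertion. □

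## 4. Indistinguishability by general algorithms

**DEFINITION 4.1** (the random input $D_{\mathsf N}$). *Given a palette variable $\mathsf N$ and an integer $m\ge1$, generate an input as follows.*

1. *Put each of the $n$ balls into one of $m$ groups, uniformly and independently.*
2. *Paint each group independently using $\mathsf N$, with no color shared between groups.*
3. *Name the colors that occur by distinct elements of $[n]$, chosen uniformly at random.*

**LEMMA 4.2** (indistinguishability). *Let $\hat{\mathsf N}$ and $\widetilde{\mathsf N}$ be as in Lemma 3.2. If an algorithm $\mathcal A$ makes at most $s\le n$ queries, then*
$$\bigl|\Pr[\mathcal A\text{ accepts }D_{\hat{\mathsf N}}]-\Pr[\mathcal A\text{ accepts }D_{\widetilde{\mathsf N}}]\bigr|\le\binom{s}{k+1}m^{-k}.$$

*Proof.* By averaging over its coins, we may assume that $\mathcal A$ is deterministic. We may also assume that it queries exactly $s$ different balls. A sequence of answers $c_1,\dots,c_s$ determines the queried balls $i_1,\dots,i_s$, and $\mathcal A$ receives these answers exactly when ball $i_j$ has color $c_j$ for all $j$. The distribution of $D_{\mathsf N}$ is invariant under permutations of the balls. So this event is exactly as likely as the event that balls $1,\dots,s$ have colors $c_1,\dots,c_s$. We may therefore assume that $\mathcal A$ reads the first $s$ balls.

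The assignment of these $s$ balls to groups has the same distribution in both inputs. By a union bound, the probability that some $k+1$ of them share a group is at most $\binom s{k+1}m^{-k}$.

Condition on any assignment in which this does not happen. The patterns that the $s$ balls form within the different groups are independent, and by Lemma 3.2 each has the same distribution in both inputs. Since groups share no colors, the pattern of all $s$ balls has the same distribution in both inputs. Given this pattern, its classes receive uniformly random distinct names. Hence the two conditional acceptance probabilities are equal. □

## 5. Proof of the main lower bound

*Proof of Theorem 2.1.* Suppose that $\mathcal A$ distinguishes the two classes with $s\le m^{k/(k+1)}$ queries; note that $s\le n$. Let $M=\lfloor 6k^kn/T\rfloor$. Since $k^kn/T\ge k+1$, we have $M-k\ge5k^kn/T$. Apply Lemma 3.2 with $S=\{1,\dots,k-1,M\}$. Our choices give
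$$mM\le T,\qquad \Pr[\hat{\mathsf N}<\infty]\le\frac{T}{5n},\qquad \binom s{k+1}m^{-k}\le\frac16,\tag{3}$$
where the last inequality uses $s^{k+1}\le m^k$ and $(k+1)!\ge6$.

The input $D_{\widetilde{\mathsf N}}$ always has at most $mM\le T$ colors. So $\mathcal A$ accepts it with probability at most $\frac13$.

In $D_{\hat{\mathsf N}}$, the expected number of balls whose group has a finite palette is at most $T/5$. By Markov's inequality, with probability at least $\frac45$ there are at most $T$ such balls. Every other ball has a color of its own, so there are then at least $n-T$ colors. Thus $\mathcal A$ accepts $D_{\hat{\mathsf N}}$ with probability at least $\frac45\cdot\frac23=\frac8{15}$.

The acceptance probabilities differ by at least $\frac15>\frac16$, contradicting Lemma 4.2. □

*Proof of Corollary 2.2.* Put $A=2(n/T)\sqrt{\log n}$, so that $k=\lfloor\sqrt{\log n/\log A}\rfloor$. The assumptions give $2\le A\le n^{1/4}$. Hence $n\ge16$ and $2\le k\le\sqrt{\log n}$. Since $A^{k^2}\le n$,
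$$n^{1/k}\ge A^k\ge(2kn/T)^k\ge4k^kn^2/T^2 .$$
Therefore $T^2/(6k^kn)\ge\frac23n^{1-1/k}\ge1$. Rounding down loses at most a factor of 2, so $m\ge\frac13n^{1-1/k}$ and $m^{k/(k+1)}\ge\frac13n^{1-2/(k+1)}$.

Theorem 2.1 now gives part 1 for arbitrary queries. In each of the other models, a sample can be simulated by one query to a random ball.

If $T\le\frac{10}{11}n$, then $n-T\ge\frac n{11}$, and part 2 follows from part 1. For larger $T$, the two classes in part 2 intersect, so no algorithm distinguishes them. □

## 6. A sharper bound from other palette sizes

The factor $k^k$ in Theorem 2.1 comes from using the most convenient set $S$ and a crude estimate of its weights. It becomes polynomial in $k$ if the interpolation nodes are roughly proportional to the squares, a spacing familiar from [Špa08]. For $T$ as in Corollary 2.2 and large $n$, the next theorem gives a lower bound of $\Omega(T^2/(n\log^3n))$.

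**THEOREM 6.1.** *Let $n\ge4$, $0<T\le n$, and $k=\lceil\log n\rceil$. If $m=\lfloor T^2/(37k^4n)\rfloor\ge1$, then the task of Theorem 2.1 takes more than $km/12$ queries.*

*Proof.* Put $d=k-1$, $L=k^4$, and $M=\lfloor37Ln/T\rfloor$, so that $M-L\ge35Ln/T$. Let $S$ consist of $M$ and the numbers $N_j=\lfloor L/j^2\rfloor$ for $j\in[d]$. The contradiction in section 5 used only (3), so it suffices to verify (3) for $s\le km/12\le n$. The first inequality is immediate.

For distinct $i,j\in[d]$, we have $|L/i^2-L/j^2|\ge L(i+j)/(ij)^2\ge2k$. Rounding changes this difference by less than 1, so
$$|N_i-N_j|\ge\left(1-\tfrac1{2k}\right)|L/i^2-L/j^2|.$$
In particular, $|S|=k$. Since $(1-\frac1{2k})^k\ge\frac12$,
$$\prod_{i\in[d]\setminus\{j\}}\frac{N_j}{|N_j-N_i|}\le2\prod_{i\in[d]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{4\,(d!)^2}{(d-j)!\,(d+j)!}\le4 .$$
The remaining factor of $|w_{N_j}|$ is $N_j/(M-N_j)\le L/(j^2(M-L))$. Lemma 3.2 thus gives
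$$\Pr[\hat{\mathsf N}<\infty]\le\sum_{j=1}^d\frac{4L}{j^2(M-L)}\le\frac{7L}{M-L}\le\frac T{5n}.$$
Finally,
$$\binom s{k+1}m^{-k}\le m\left(\frac{es}{(k+1)m}\right)^{k+1}\le n\cdot4^{-(k+1)}\le\frac16 .\qquad\square$$
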